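# Avoiding Merges or Folding Linearities Can Cost a Polynomial Factor in Face Elimination

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Jacobian of a numerical program can be accumulated by face elimination on the directed line graph of its computational graph. Each step performs one multiplication and may trigger further additions by merging. A conjecture recorded by Naumann and Utke in 2005 states that some optimal sequence never merges. We disprove it by a polynomial factor. For products of three sparse matrices with independent variable entries, avoiding merges can raise the number of multiplications by a factor that is both $\Omega(n^{1/4})$ and $\Omega(|E|^{1/18})$, where $n$ counts inputs and $|E|$ edges. On such products the factor never exceeds $4\sqrt n$. We also give a counterexample with 30 vertices.

We then show that folding edges labeled $\pm1$ does not preserve optimality under the face elimination rule of Naumann and Utke, contrary to their Proposition 1. It can raise the optimum by a factor $\Omega(|E|^{1/7})$. If vertices of the line graph may also be split, then such folds do preserve optimality, provided that they involve no absorption.

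**Key words.** Jacobian accumulation, face elimination, merging, constant folding, lower bounds

**AMS subject classifications.** 90C27, 68Q17, 65D25

## 1. The Problem

Let $\boldsymbol f:\mathbb R^n\to\mathbb R^m$ be evaluated by a straight-line program. Its computational graph carries local partial derivatives as edge labels, and each entry of the Jacobian is a sum of products of labels along paths. Vertex, edge and face elimination evaluate these sums with increasing freedom. The objective is to minimize the number of multiplications.

Vertex and edge elimination generate only statements of the forms
$$c:=a\cdot b\qquad\text{and}\qquad c:=c+a\cdot b .$$
Face elimination [5] can also generate a *merge* $c:=c+c'$ of two values accumulated separately. In their study of linearities, Naumann and Utke [7] put forward two simplifications of the search for an optimal sequence.

1. They report the conjecture that an optimal sequence without merges always exists [7, Section 5].
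2. They remove edges labeled $\pm1$ at compile time, and assert that this cannot increase the optimal cost [7, Proposition 1].

We show that either simplification can lose a polynomial factor. Our main result, Theorem 1, is a tradeoff between multiplications and merges for products of three sparse matrices. Three is the least possible number of factors, since with two factors no merge ever occurs.

The classical examples that separate the elimination methods save one multiplication: 11 instead of 12 for edge versus vertex elimination, and 22 instead of 23 for face versus edge elimination [5, 6]. Recent results on hardness and approximation concern vertex elimination [2, 3]. Closest to our arguments is Zhou's observation [8] that circular dependencies between faces can prevent face elimination from realizing a given set of expressions. He leaves open whether this affects the optimum. We know of no earlier resolution of the merge conjecture.

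Section 2 fixes the model. Section 3 treats merging, and Section 4 treats constant folding. The small counterexample is in Section 5, and Section 6 discusses consequences and limitations.

## 2. Background

### 2.1. Elimination Methods

Let $G=(V,E)$ be a simple directed acyclic graph without isolated vertices. Its $n$ sources form the set $X$ of inputs, and its $m$ sinks form the set $Y$ of outputs. All other vertices are *intermediate*. We write $P$ and $S$ for sets of predecessors and successors.

As in [7], a label is *trivial* ($\pm1$), *constant* or *variable*. Variable edge labels are treated as independent indeterminates. A multiplication is free if one operand is trivial or both are constant. Otherwise it costs one.

The directed line graph has a vertex for every edge of $G$, with the same label, and a *terminal* for every input and output. We call its vertices *nodes* and its edges *arcs*. Arcs join consecutive edges of $G$, each input terminal to the edges leaving that input, and the edges entering an output to its terminal. A *face* is an arc between two nonterminal nodes. Two nonterminal nodes are *twins* if they have the same predecessors and the same successors. The face $(i,j)$ is eliminated as follows [5, 7].

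1. If a node $k$ has $P_k=P_i$ and $S_k=S_j$, add $c_jc_i$ to its label $c_k$ (*absorption*). Otherwise create such a node with label $c_jc_i$ (*fill-in*).
2. Delete the arc $(i,j)$.
3. Delete $i$ if it has no successor. Otherwise, if it has a twin $i'$, add $c_{i'}$ to $c_i$ and delete $i'$ (*merge*).
4. Treat $j$ in the same way, with predecessors in place of successors.

A sequence of such steps is *complete* if it leaves no face, and *merge-free* if it performs no merge. If all labels are variable, its cost is its length.

*Front elimination* of an edge $(a,b)$ of $G$ eliminates all faces $((a,b),(b,c))$. *Back elimination* eliminates all faces $((h,a),(a,b))$. In both cases the result is again a line graph. A vertex is eliminated by front eliminating its in-edges.

### 2.2. Spans and Routes

The *original* node of the edge $(a,b)$ has *span* $(a,b)$. A step that multiplies nodes of spans $(a,b)$ and $(b,c)$ has *triple* $(a,b,c)$, and its product has span $(a,c)$.

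By induction, every arc leads from a node that ends at some vertex to a node that starts there. Also, every nonterminal node that survives a step has a predecessor and a successor. Hence absorption and merging only add quantities of equal span.

During an edge elimination, arcs are missing at only one vertex of $G$, the middle vertex of all its triples. A product is therefore absorbed whenever a node of its span exists. No span is ever represented twice, so **vertex and edge elimination are merge-free**.

Regard each label as a formal sum of subpaths of $G$. A *route* is a directed path between terminals of the current line graph, together with one summand, called a *piece*, from each label on it. Its pieces concatenate to an input-output path of $G$.

**LEMMA 1.** *At all times, every input-output path of $G$ has exactly one route. Eliminating a face concatenates two consecutive pieces of every route through that face, and changes no other pieces.*

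*Proof.* Initially each path has one route. Since $P_k=P_i$ and $S_k=S_j$, the routes through $(i,j)$ correspond bijectively to the new routes through $k$ that select a summand of $c_jc_i$. A merge only redirects routes to a twin. Other deleted nodes carry no routes. ∎

A complete sequence thus assigns a bracketing to every path. The triple of each concatenation in this bracketing is the triple of a step.

## 3. Additions through Merging

A *three-factor graph* has layers $X,W,Z,Y$, edges only from each layer to the next, and variable labels. Its Jacobian is a product of three sparse matrices. We call a path $(x,w,z)$ a *wedge*.

Fix a complete sequence. Let $F(x,w,z)$ be the set of outputs $y$ such that $(z,y)$ is a successor of $(w,z)$ at the moment when the face $((x,w),(w,z))$ is eliminated. If that face is never eliminated, put $F(x,w,z)=\emptyset$.

**LEMMA 2.** *The following hold in a three-factor graph, even if edges from $W$ to $Y$ are added.*

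*(a) While a node ending at $z\in Z$ exists, it gains no successor, and it loses one only by elimination of the corresponding face.*

*(b) For fixed $(w,z)$, the sets $F(x,w,z)$ form a chain under inclusion.*

*(c) The last concatenation of a path $(x,w,z,y)$ has triple $(x,z,y)$ if $y\in F(x,w,z)$, and triple $(x,w,y)$ otherwise.*

*Proof.* The only nodes of spans $(x,w)$, $(w,z)$ and $(z,y)$ are the original ones. Arcs are created only together with a new node, and $(z,y)$ is deleted only after losing all its predecessors. This gives (a), and (b) follows.

By Lemma 1, the first two edges of the path are concatenated first exactly when its three original nodes form a route as their first face is eliminated. This is the condition $y\in F(x,w,z)$, which proves (c). ∎

The idea is to make many partial sums of one span serve a large common set of outputs, each having a few private outputs as well. With merges, the private outputs are served first and the sums are then added. Absorption alone requires nested successor sets. By Lemma 2(b), arranging this for one input enlarges the sets of other inputs.

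### 3.1. The Graphs

Let $q\ge5$ be prime, and call the elements of $I=\mathbb F_q^2$ *types*. Put $r=\lceil 3\log q/\log(4/3)\rceil$. Choose words $b_i\in\{0,1\}^r$, $i\in I$, such that
$$\sum_{i\ne j}2^{-d(b_i,b_j)}\le q, \tag{3.1}$$
where $d$ is Hamming distance and the sum is over ordered pairs. Such words exist: for independent uniform words, each of the fewer than $q^4$ terms has expectation $(3/4)^r\le q^{-3}$.

Let $Z$ consist of the $4^r$ binary arrays $z(p,\epsilon)$ with $1\le p\le r$ and $\epsilon\in\{0,1\}$. Define
$$\alpha_i(z)=\big(z(p,b_i(p))\big)_{p},\qquad \beta_j(z)=\big(z(p,1-b_j(p))\big)_{p}.$$
Together, $\alpha_i$ and $\beta_j$ read both entries of row $p$ if $b_i(p)=b_j(p)$, and only one entry otherwise. Consequently
$$(\alpha_i,\beta_j)\text{ takes }4^r2^{-d(b_i,b_j)}\text{ values, and }(\alpha_i,\beta_i)\text{ is injective.} \tag{3.2}$$
This device is adapted from the coding construction of induced matchings by Alon, Moitra and Sudakov [1, Section 2.2].

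The other layers of the graph $G_q$ are as follows, where $[q]=\{1,\dots,q\}$.

- $X$ consists of the $n=q^4$ polynomials of degree at most three over $\mathbb F_q$. Each is identified with its graph, a set of $q$ types.
- $W$ is a copy of $I\times[q]\times\{0,1\}^r$. The first component is the type of the vertex.
- $Y$ is the disjoint union of another copy of this set and $Z\times[q^2]$.

An input $x$ precedes $w$ if the type of $w$ lies in $x$. Thus $w$ has $q^3$ predecessors. The predecessors of $z$ are the members of the sets
$$W_i(z)=\{(i,s,\alpha_i(z)):s\in[q]\},\qquad i\in I.$$
Its successors are the members of the sets
$$T_j(z)=\{(j,s,\beta_j(z)):s\in[q]\},\quad j\in I,\qquad\text{and}\qquad T_*(z)=\{z\}\times[q^2].$$

Write $K=|X||Z|=q^44^r$. Each of the $K$ pairs $(x,z)$ is joined by $q^2$ wedges. Since $2^r\ge q^3$ and $4^r\le4q^{14.5}$,
$$|E|=q^62^r+(2q^3+q^2)4^r\le16q^{17.5}. \tag{3.3}$$

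### 3.2. A Sequence with Merges

**ALGORITHM 1** (accumulation on $G_q$).

1. For all $z$ and $i\ne j$, eliminate the faces $((w,z),(z,y))$ with $w\in W_i(z)$ and $y\in T_j(z)$.
2. Eliminate all faces entering the resulting nodes of span $(w,y)$.
3. Process the pairs $(x,z)$ one at a time.
   - For each $i\in x$ in turn, eliminate the $q$ faces $((x,w),(w,z))$ with $w\in W_i(z)$. Then eliminate the $q$ faces from the resulting node toward $T_i(z)$.
   - Eliminate the $q^2$ faces from the remaining node of span $(x,z)$ toward $T_*(z)$.

**PROPOSITION 1.** *Algorithm 1 is a complete face elimination sequence of cost at most $5q^2K$, with $(q-1)K$ merges.*

*Proof.* Phase 1 treats $q^34^r$ edges $(w,z)$ with fewer than $q^3$ steps each, so it costs at most $q^2K$. All products of a given span $(w,y)$ have the same neighbors and are collected in one node. By (3.1) and (3.2), there are at most $q^34^r$ such nodes. Each has $q^3$ predecessors, so phase 2 also costs at most $q^2K$.

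Now a node $(w,z)$ with $w$ of type $i$ leads exactly to $T_i(z)\cup T_*(z)$. In phase 3, the first product for $i$ creates a node with these successors, and the other $q-1$ products are absorbed. After the next $q$ steps this node leads exactly to $T_*(z)$. Unless $i$ is the first type, it then merges with the sum for the previous types.

Each pair therefore takes $q\cdot2q+q^2=3q^2$ steps and $q-1$ merges. No face remains. ∎

### 3.3. The Lower Bound

**THEOREM 1.** *If a complete face elimination sequence on $G_q$ performs $M$ multiplications and $\mu$ merges, then*
$$M\,(K+\mu)\ \ge\ \frac{q^3K^2}{80}. \tag{3.4}$$
*In particular, the cost of every merge-free sequence is at least the optimum multiplied by*
$$\frac q{400}=\frac{n^{1/4}}{400}=\Omega\big(|E|^{1/18}\big).$$

*Proof.* We may assume $M<q^3K/8$, since otherwise (3.4) holds. The type of a wedge $t=(x,w,z)$ is the type of $w$. Define
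$$J(t)=\{j\in I:\ |F(t)\cap T_j(z)|\ge q/2\}.$$
A wedge $t$ of type $i$ is *proper* if $F(t)$ contains at least half of $T_i(z)$ and at least half of $T_*(z)$. It is *regular* if
$$|x\cap J(t)|\le10\,(1+|J(t)|/q).$$
It is *good* if it is both proper and regular.

*Most wedges are proper.* By Lemma 2(c), an improper wedge of type $i$ forces at least $q/2$ steps with triples $(x,w,y)$, where $y\in T_i(z)\cup T_*(z)$. Such a triple determines $z$. This is immediate for $y\in T_*(z)$, and follows from (3.2) for $y\in T_i(z)$. Different wedges therefore force different steps, and at most $2M/q<q^2K/4$ wedges are improper.

*Most wedges are regular.* Fix an edge $(w,z)$ with $w$ of type $i$. By Lemma 2(b), the sets $J(x,w,z)$ form a chain. For $h\ge0$, let $J_h$ be its largest member of size at most $2^hq$, or the empty set if there is none.

Choose $x$ uniformly among the polynomials through $i$. Let $\xi_h$ count the points of $x\cap J_h$ other than $i$. The values of $x$ at abscissae other than that of $i$ are uniform and pairwise independent. Hence the mean and the variance of $\xi_h$ are at most $2^h$, and Chebyshev's inequality gives
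$$\Pr[\xi_h>4\cdot2^h]\le2^{-h}/9 .$$

Suppose that $t=(x,w,z)$ is irregular, and take the least $h\ge0$ with $|J(t)|\le2^hq$. Then $J(t)\subseteq J_h$ and $1+|J(t)|/q\ge2^{h-1}$. It follows that $\xi_h>5\cdot2^h-1\ge4\cdot2^h$. Summing over $h$ shows that at most a fraction $2/9$ of the wedges through $(w,z)$ are irregular.

Altogether, at least $q^2K/2$ wedges are good.

*A node receives few good wedges.* Say that a node *receives* a wedge if the product of that wedge creates the node or is absorbed by it. Let $\nu$ be a node of span $(x,z)$ that receives a good wedge. Let $t$ be the first such wedge, and put $F_\nu=F(t)$. At that moment $\nu$ leads exactly to $F_\nu$.

By Lemma 2(a), every good wedge $t'$ received by $\nu$ has $F(t')\subseteq F_\nu$. Since $t'$ is proper, its type lies in $x\cap J(t')\subseteq x\cap J(t)$. There are $q$ wedges of each such type between $x$ and $z$. So the number of good wedges received by $\nu$ is at most
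$$q\,|x\cap J(t)|\le10\,(q+|J(t)|)\le\frac{20}{q}\,|F_\nu|. \tag{3.5}$$
The last inequality holds because $|F_\nu|\ge q^2/2+|J(t)|\,q/2$.

*Counting.* For a pair $p=(x,z)$, let $\gamma_p$ count its good wedges, $M_p$ the steps with triples $(x,z,\cdot)$, and $\mu_p$ the merges of span $p$.

A node $\nu$ as above that is not deleted by a merge must lose its $|F_\nu|$ successors in separate steps, by Lemma 2(a). These nodes therefore satisfy $\sum_\nu|F_\nu|\le M_p$. There are at most $\mu_p$ other nodes, and each has $|F_\nu|\le M_p$ by Lemma 2(c). Thus (3.5) gives
$$\gamma_p\le\frac{20}{q}\,M_p(1+\mu_p).$$
Since $\gamma_p\le q^2$, we obtain $\gamma_p^2\le20q\,M_p(1+\mu_p)$. The Cauchy–Schwarz inequality now yields
$$\frac{q^2K}{2}\le\sum_p\gamma_p\le\sqrt{20q\,M\,(K+\mu)},$$
which is (3.4). The last assertion follows by setting $\mu=0$ and using Proposition 1 and (3.3). ∎

Forward mode, which eliminates $W$ and then $Z$, costs $(q^3+2q^2)K$. Without merges, face elimination therefore improves on forward mode by at most a constant factor on $G_q$. Moreover, as $q\to\infty$, every sequence within a constant factor of the optimum needs $\Omega(qK)$ merges, the order attained by Algorithm 1.

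The proof never uses that absorption and merging are compulsory. The bound remains valid if they may be skipped.

### 3.4. An Upper Bound on the Loss

**PROPOSITION 2.** *On every three-factor graph, some edge elimination sequence costs at most $4\sqrt{\min(n,m)}$ times the face elimination optimum.*

*Proof.* By symmetry, it suffices to prove the factor $4\sqrt n$. In an optimal sequence, let $M_1$ and $M_2$ count the steps with triples $(x,z,y)$ and $(x,w,y)$, respectively. Let $M_0$ count the remaining steps.

For an edge $e=(w,z)$, let $\lambda_e$ and $\rho_e$ count the eliminated faces entering and leaving it. Then $M_0=\sum_e(\lambda_e+\rho_e)$. Call $e$ *left* if $\rho_e<|S_z|/2$, *right* if $\lambda_e<|P_w|/2$, and *mixed* otherwise. For a left edge, some outgoing face is never eliminated. Hence $\lambda_e=|P_w|$, and $|F(x,w,z)|>|S_z|/2$ for all $x\in P_w$. Right edges have the symmetric property.

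Call $z$ *crowded* if it has more than $\sqrt n$ mixed in-edges. Back eliminate the left edges and the mixed edges into crowded vertices. Front eliminate all other edges from $W$ to $Z$. This costs at most $2M_0$. Only paths of length two remain, and each costs one multiplication.

- Left and right edges produce at most $2M_1$ and $2M_2$ such paths, by Lemma 2(c) and its mirror image.
- At a crowded $z$ there are at most $n|S_z|\le2\sqrt n\sum_e\rho_e$ such paths, where the sum is over its mixed in-edges. This gives at most $2\sqrt n\,M_0$ in total.
- For a path $(x,w,y)$ produced by any other mixed edge $(w,z)$, the optimal sequence contains the triple $(x,w,y)$ or $(x,z,y)$. A triple of the second kind is charged at most $\sqrt n$ times. This gives at most $M_2+\sqrt n\,M_1$.

The total cost is at most $4\sqrt n\,(M_0+M_1+M_2)$. ∎

## 4. Linearities and Constant Folding

To *fold* a trivial edge $(a,b)$ is to back eliminate it when $a$ is intermediate and $|S_a|=1$, or to front eliminate it when $b$ is intermediate and $|P_b|=1$. These are steps 2a and 2b of [7, Algorithm 3].

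### 4.1. Merge-Free Methods

The graph $G_q$ has large in-degrees, but it results from folding three-address code with $O(|E|)$ statements. For every edge $(a,b)$, evaluate a nonlinear unary function of $a$, and obtain $b$ from these terms by binary additions. At $z$, first form the subtotal $z_i$ for each type $i$. Every trivial edge of this code leaves a vertex with one successor, and folding all of them gives $G_q$.

**PROPOSITION 3.** *Folding this code raises the optimal costs of edge elimination and of merge-free face elimination by a factor of at least $q/400$.*

*Proof.* By Theorem 1, it suffices to give an edge elimination sequence of cost at most $5q^2K$ for the unfolded code.

Fold the additions, but retain the subtotals, with trivial edges $(z_i,z)$. Back eliminate all edges $(z,y)$ with $y\notin T_*(z)$. These operations are free.

Next, back eliminate the edges $(z_i,y)$ with $y\in T_j(z)$ and $j\ne i$, and then the resulting edges $(w,y)$. As in phases 1 and 2 of Algorithm 1, each group costs at most $q^2K$. Finally eliminate $W$, then all $z_i$, and then $Z$. Each of these three groups costs $q^2K$. ∎

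### 4.2. Face Elimination

Folding can also do harm when merges are allowed.

**THEOREM 2.** *For each integer $N\ge3$ there is a graph $H_N^+$ with $\Theta(N^7)$ edges, labeled variable or $1$, that admits an edge elimination sequence of cost at most $8N^{10}$. Folding its trivial edges involves no absorption and yields a graph $H_N$ on which every complete face elimination sequence costs at least $N^{11}$.*

*Proof.* We use nine indices. An index of weight $s$ has $N^s$ possible values.

| index | $a$ | $b$ | $c$ | $d$ | $e$ | $f$ | $g$ | $h$ | $k$ |
|---|---|---|---|---|---|---|---|---|---|
| weight | 1 | 2 | 1 | 3 | 2 | 3 | 2 | 2 | 1 |

The graph $H_N$ has seven classes of vertices. A vertex is an assignment of values to the indices of its class.

| class | $X_1$ | $X_2$ | $U$ | $W$ | $Z$ | $Y_1$ | $Y_2$ |
|---|---|---|---|---|---|---|---|
| indices | $a,f$ | $b,g$ | $a,b$ | $a,c,d$ | $d,e$ | $e,h$ | $d,e,k$ |

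Variable edges run along $X_1\cup X_2\to U\to W\to Z\to Y_1\cup Y_2$ and join the vertices that agree on their shared indices. There are $\Theta(N^7)$ edges. To obtain $H_N^+$, give each $z\in Z$ a new successor $z'$ through an edge labeled $1$, and move the former out-edges of $z$ to $z'$. Either kind of folding restores $H_N$.

The *weight* of three classes is the total weight of the union of their indices. Along any path, each index occurs in consecutive classes, so all vertices on the path agree on it. Three classes of weight $s$ therefore contain at most $N^s$ triples that lie on a path.

*Upper bound.* In $H_N^+$, back eliminate the edges from $Z'$ to $Y_2$, and then the edges $(z,z')$. This is free. Now both $z$ and $z'$ have the original in-edges of $z$, while $z'$ leads only to $Y_1$ and $z$ only to $Y_2$. Continue as follows.

| operations, in order | classes of the triples, with weights |
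|---|---|
| back eliminate $W\to Z'$, $Z'\to Y_1$, $U\to Y_1$ | $UWZ'$ (9), $UZ'Y_1$ (10), $X_1UY_1$ (10), $X_2UY_1$ (9) |
| front eliminate $X_1\to U$, $X_1\to W$, $X_1\to Z$ | $X_1UW$ (10), $X_1WZ$ (10), $X_1ZY_2$ (10) |
| eliminate $W$, $U$, $Z$ | $UWZ$ (9), $X_2UZ$ (10), $X_2ZY_2$ (10) |

The sequence is complete and costs at most $7N^{10}+3N^9\le8N^{10}$.

*Lower bound.* Suppose that a complete sequence on $H_N$ has fewer than $N^{11}$ steps. Choose all nine indices independently and uniformly. This selects one vertex in each class, say $x_1,x_2,u,w,z,y_1,y_2$. A given triple of weight at least 11 is selected with probability at most $N^{-11}$. Hence we can fix a choice for which no step has a selected triple of weight at least 11.

Number the edges of the path $(x_i,u,w,z,y_j)$ by $1,2,3,4$. Of its five bracketings, three do not contain $(23)$. For two of the paths, each of these three is excluded by the triple shown.

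| path | $((12)3)4$ | $(12)(34)$ | $1(2(34))$ |
|---|---|---|---|
| $x_1$ to $y_1$ | $X_1ZY_1$ (11) | $X_1WY_1$ (12) | $UWY_1$ (11) |
| $x_2$ to $y_2$ | $X_2WZ$ (11) | $X_2WY_2$ (12) | $X_2UY_2$ (11) |

Both paths thus use the face $((u,w),(w,z))$. Since $H_N$ is layered, only original nodes have the span of an edge, so this face is eliminated just once. At that moment both routes consist of original nodes. In particular, the arcs
$$(x_1,u)\to(u,w)\to(w,z)\to(z,y_2)$$
are present. By Lemma 1, the bracketing of the path from $x_1$ to $y_2$ also contains $(23)$. It is either $(1(23))4$, which uses $X_1UZ$ of weight 11, or $1((23)4)$, which uses $X_1UY_2$ of weight 12. This is a contradiction. ∎

For $N>8$, this contradicts [7, Proposition 1]. The proof given there drops the steps that involve the trivial edge and transfers the others to the folded graph. Our sequence multiplies the labels of $(u,w)$ and $(w,z)$ twice, for different successors, and the folded graph offers only one such face.

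The example extends to three-address code, because binary additions only introduce trivial edges that can be folded for free.

### 4.3. Splitting

Griewank and Walther [4, p. 205] allow an operation that is absent from [5, 7]; see also [8]. A *split* replaces a nonterminal node by two nodes with the same label. They share its predecessors and partition its successors, or conversely.

In *face elimination with splitting*, a face is eliminated by fill-in, and nodes left without predecessors or successors are deleted. Splits and merges are optional and free at all times. Absorption is then a fill-in followed by a merge. Lemma 1 remains valid, since a split only redistributes routes.

**PROPOSITION 4.** *Folding a trivial edge without absorption does not change the optimal cost of face elimination with splitting.*

*Proof.* A fold is itself a free elimination, so it cannot lower the optimum. For the converse we may assume, by symmetry, that the edge is $(a,b)$ with $S_a=\{b\}$ and label $\varepsilon=\pm1$.

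Follow a complete sequence on the unfolded graph, and call the nodes of span $(a,b)$ *unit nodes*. No product has this span. By uniqueness of routes, no two nodes are connected through two different unit nodes. In particular, unit nodes never merge, and all have label $\varepsilon$.

*Contract* each intermediate line graph as follows. Delete every unit node and join its predecessors to its successors. Multiply by $\varepsilon$ the labels of all remaining nodes that start or end at $a$. Since the fold involves no absorption, the first contraction is the line graph of the folded graph. The operations of the sequence affect the contraction in these ways.

- Splitting a unit node changes nothing.
- Eliminating a face from a node $p$ to a unit node $u$ splits off a copy of $p$ with successor set $S_u$. If $u$ was the only successor of $p$, nothing changes. A face leaving a unit node is treated symmetrically.
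- Any other face elimination, split or merge induces the same operation, with the same operands up to sign. For a split, the two contracted neighbor sets are disjoint by the preceding paragraph.

The final graph has no unit node, because $a$ is intermediate. We have thus obtained a complete sequence of equal cost for the folded graph. ∎

## 5. Case Study

The mechanism of Theorem 1 already appears in a graph with 30 vertices and 59 variable edges. Its intermediate vertices are $w_1,\dots,w_4$ and $z$. Its outputs are $y_1,\dots,y_4$ and a set $T$ of three further vertices.

For each of the six *classes* $\{i,j\}\subset\{1,2,3,4\}$ there are three inputs, each with edges to $w_i$ and $w_j$. Each $w_i$ has edges to $z$ and to all $y_l$ with $l\ne i$. The vertex $z$ has edges to all seven outputs.

**PROPOSITION 5.** *The optimal face elimination cost of this graph is 246, and every optimal sequence performs a merge.*

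*Proof.* First eliminate the twelve faces $((w_i,z),(z,y_l))$ with $l\ne i$. Their products are absorbed by the nodes $(w_i,y_l)$. An input $x$ of class $\{i,j\}$ then needs six steps with those nodes, two steps to reach $z$, and two steps toward $y_i$ and $y_j$. Its two nodes of span $(x,z)$ now merge, and three steps toward $T$ remain. The total is $12+18\cdot13=246$.

Now take any complete sequence and an input $x$ of class $\{i,j\}$. The six paths of length two from $x$ force six triples. Consider also the eight paths $(x,w_h,z,y)$ with $h\in\{i,j\}$ and $y\in\{y_h\}\cup T$. None ends with one of those six triples.

If one of the two faces $((x,w_h),(w_h,z))$ is never eliminated, the eight paths end with eight distinct triples. Otherwise these two faces take two steps, and the five outputs take at least five more. So at least 13 steps start at $x$. Call $x$ *tight* if exactly 13 do. A tight input has two properties.

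1. Both sets $F(x,w_h,z)$ lie in $\{y_i,y_j\}\cup T$. Hence the faces $((w_h,z),(z,y_l))$ with $l\notin\{i,j\}$ are eliminated.
2. Its two paths to an output in $T$ end with the same step. Hence its two wedge products eventually lie in one node.

Suppose that $k$ classes have no tight input, and that $d_h$ of them contain $h$. By property 1, at least $3-d_h$ faces $((w_h,z),(z,y_l))$ with $l\ne h$ are eliminated. The cost is therefore at least
$$18\cdot13+3k+(12-2k)=246+k.$$
In an optimal sequence $k=0$, and these twelve faces are the only eliminated faces that leave the nodes $(w_h,z)$. Thus $y_h\in F(x,w_h,z)$ for every wedge.

Assume that such a sequence is merge-free, and choose a tight input in each class. By property 2 and Lemma 2(a), its two sets $F$ are nested. The larger one meets $\{y_1,\dots,y_4\}$ in exactly $\{y_i,y_j\}$. Two of the six larger sets belong to the same edge $(w_h,z)$. They are incomparable, which contradicts Lemma 2(b). ∎

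## 6. Conclusion: Consequences and Further Observations

One motive for the merge conjecture was to justify ignoring additions. This can be justified without it. Each span has at most one original label, and every addition joins two disjoint sums made from that label and the products of that span. A face elimination sequence without splitting therefore performs no more additions than it has steps. If additions cost no more than multiplications, charging for them reduces the gap in Theorem 1 by at most a factor of two.

A search that discards merges can miss the optimum by a polynomial factor. The same is true of a tool that folds trivial edges and then uses the rule of [5, 7]. These are worst-case statements, and they do not contradict the reductions in graph size reported in [7].

For three-factor graphs, the worst-case loss from avoiding merges lies between $\Omega(n^{1/4})$ and $4\sqrt n$, and the exact exponent remains open. We have not settled the conjecture for unfolded graphs of in-degree at most two, nor examined the folding of nontrivial constants.

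## References

[1] N. Alon, A. Moitra, and B. Sudakov, *Nearly complete graphs decomposable into large induced matchings and their applications*, arXiv:1111.0253, 2011.

[2] M. Bentert, A. Crane, P. G. Drange, Y. Mizutani, and B. D. Sullivan, *Structural optimal Jacobian accumulation and minimum edge count are NP-complete under vertex elimination*, arXiv:2506.17521, 2025.

[3] A. Crane, P. G. Drange, E. Friedman, P. D. Hovland, J. Hückelheim, A. Lyons, Y. Mizutani, M. Ottavy, and B. D. Sullivan, *An evaluation of vertex elimination strategies for algorithmic differentiation*, arXiv:2605.24280, 2026.

[4] A. Griewank and A. Walther, *Evaluating Derivatives: Principles and Techniques of Algorithmic Differentiation*, 2nd ed., SIAM, Philadelphia, 2008.

[5] U. Naumann, *Optimal accumulation of Jacobian matrices by elimination methods on the dual computational graph*, Math. Program., 99 (2004), pp. 399–421.

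[6] U. Naumann, E. Schneidereit, S. Märtens, and M. Towara, *Elimination techniques for algorithmic differentiation revisited*, arXiv:2303.16087, 2023.

[7] U. Naumann and J. Utke, *Optimality-preserving elimination of linearities in Jacobian accumulation*, Electron. Trans. Numer. Anal., 21 (2005), pp. 134–150.

[8] Y. Zhou, *Notes on computational graph and Jacobian accumulation*, arXiv:2012.15034, 2020.
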